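\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proofof}[1]{\medskip\noindent\textbf{Proof of #1.}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{Certifying stochasticity: how long a noisy record must be to tell weak intrinsic noise from hidden chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Methods that learn intrinsic noise from time series assume that the unexplained fluctuations are random. They could also be caused by deterministic variables that are not measured. We determine how much data it takes to exclude this possibility. Our discrete-time stochastic systems have $n$ measured states, a bounded Lipschitz drift, and nondegenerate Gaussian intrinsic noise of small amplitude $\sigma$ with a bounded Lipschitz profile. They are observed through Gaussian errors of known size $\tau\le1$. Their rivals are all signals with covering dimension at most $D$ and entropy at most $h$, where $D\ge2n$ and $h$ exceeds a constant. When $\tau$ is at least a fixed fraction of $\sigma$, we prove that the logarithm of the minimal record length is of order
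\[
D\,e^{h/n}\,\log(1/\sigma)\,\log(2+\tau/\sigma),
\]
with constants independent of $D,h,\sigma,\tau$. An oracle with exact states needs only $\sigma^{-D+o(1)}$ samples. The upper bound is attained by an eigenvalue statistic that never estimates the drift, needs no ergodicity, and returns $\sigma$ within a power of $\log(1/\sigma)$. For fixed $\tau$, it detects amplitudes $\exp(-c\sqrt{\log N})$ from $N$ samples. The lower bound holds for each stochastic system separately: its noise can be replaced, unnoticed, by a smooth function of finitely many suitably initialized chaotic variables.
\end{abstract}

\noindent\textbf{Keywords:} intrinsic noise $|$ deterministic chaos $|$ measurement noise $|$ system identification $|$ minimax testing

\section*{Introduction}

Irregular fluctuations in cells and populations have two classical explanations. One is the randomness of individual reactions, births and deaths \cite{Elowitz}. The other is deterministic chaos, which simple nonlinear feedback can produce \cite{May}. The difference matters: in the second case, finding and measuring the missing variables would make the fluctuations predictable in the short term. Experiments add measurement noise to either.

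Pillonetto, Giaretta and Bisiacco \cite{Trine} recently proposed Trine, a kernel method that estimates state-dependent intrinsic noise when the measurement covariance is known. They compare it with an oracle that sees the noise realizations. In their simulations Trine is close to the oracle at small ratios of measurement to intrinsic noise, and falls far behind as the ratio approaches one. This raises a question that comes before the estimation of any noise profile. How long must a noisy record be to show that there is intrinsic noise at all, and how does the gap from the oracle depend on that ratio?

Many diagnostics for separating chaos from noise exist. They use correlation sums \cite{GP}, forecast errors \cite{SM}, local directions of motion \cite{KG} and, more recently, excursion counts \cite{TK} or learned criteria \cite{CCP}. Their limits have also been studied. Eckmann and Ruelle \cite{ER} argued that the data required grow exponentially with the dimension. Chaotic and stochastic systems can look alike at finite resolution \cite{OW,GW,Cencini}, and Gaussian errors cannot in general be filtered out of a chaotic orbit \cite{Lalley}. Statistical theory suggests a severe obstacle. Gaussian deconvolution, regression with Gaussian errors in the inputs, and estimation of the variance of a Gaussian component converge only logarithmically over the usual nonparametric classes \cite{Fan,FT,Matias}. Resolving a scale $\sigma$ in these ways takes a record exponentially long in a power of $1/\sigma$. We know of no earlier matching upper and lower bounds for deciding between chaos and intrinsic noise under measurement error.

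We prove such bounds for Lipschitz systems with weak nondegenerate Gaussian intrinsic noise and calibrated Gaussian measurements. For a fixed measurement error, the required length is $\exp(\Theta(\log^2(1/\sigma)))$. This is far less than deconvolution suggests, but more than any polynomial. We also find the order of the exponent as a function of the noise ratio and of the dimension and entropy allowed to the deterministic explanation.

The upper bound uses a \emph{Markov inequality}, that is, a bound on the derivative of a polynomial by the polynomial itself. Intrinsic noise forces such an inequality on the law of a window of states, whatever the Lipschitz drift. Finite dimension and entropy violate it on windows of logarithmic length. The violation extends the classical lower bound on the number of nodes of a cubature formula \cite{Stroud}, by means of the Christoffel--Darboux kernel \cite{LPP}. Our lower bound builds on moment matching \cite{LNS,WY}, Tchakaloff's theorem \cite{BT}, repeated recombination of cubature formulas \cite{LL}, and Gaussian smoothing of lattice distributions \cite{MR}. Its new element is a hierarchy of conditional cubature formulas that controls windows of all lengths at once and requires no stability of the dynamics.

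\section*{Intrinsic Noise certification}

\paragraph{Stochastic state-space models.}
We use the discrete-time model underlying Trine, with constant measurement variance and an explicit noise amplitude:
\begin{align}
x_{k+1}&=F(x_k)+\sigma\,G(x_k)\,w_k, \label{state}\\
y_k&=x_k+\tau\,e_k,\qquad k=1,\dots,N. \label{output}
\end{align}
The $w_k$ and $e_k$ are independent standard Gaussian vectors in $\R^n$, and $\tau$ is known. Fix $L\ge2$. We call $(F,G,x_0)$ \emph{admissible} if
\begin{itemize}
\item $F:\R^n\to[0,1]^n$ and $G:\R^n\to\R^{n\times n}$ are $L$-Lipschitz;
\item the singular values of every $G(x)$ lie in $[1/L,L]$;
\item $x_0\in[0,1]^n$.
\end{itemize}
The drift may be stable, oscillatory, bistable or chaotic. Neither stationarity nor mixing is assumed.

\paragraph{Deterministic rivals.}
A \emph{window} of length $j$ of a record $x_1,\dots,x_N$ is a vector $(x_{k+1},\dots,x_{k+j})\in\R^{nj}$. The record belongs to $\mathcal D(D,h)$ if, for all $1\le j\le N$ and $0<\eps\le1$, its windows of length $j$ can be covered by at most
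\begin{equation}\label{cover}
\eps^{-D}e^{hj}
\end{equation}
cubes of side $\eps$. This is a covering form of the usual scaling law for signals of dimension $D$ and entropy $h$ \cite{GP}. The record is again observed through \eqref{output}.

The definition allows hidden variables. Consider any system
\begin{equation}\label{lip}
z_{k+1}=T(z_k),\qquad x_k=\phi(z_k),
\end{equation}
on a subset of $[0,1]^d$, with $T$ and $\phi$ both $\Lambda$-Lipschitz in the maximum norm and $\Lambda\ge1$. A window is a $\Lambda^j$-Lipschitz function of one state. Hence every output record lies in $\mathcal D(d,\,d\log(2\Lambda))$.

Let $N^*$ be the least $N$ for which some, possibly randomized, test based on $y_1,\dots,y_N$ separates the two descriptions. It must err with probability at most $1/10$ under every admissible system of amplitude $\sigma$ and under every record in $\mathcal D(D,h)$.

Throughout, $|\cdot|$ is the Euclidean or operator norm, and
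\[
\ell=\log(1/\sigma),\qquad \rho=\tau/\sigma,\qquad
\Phi=D\,e^{h/n}\,\ell\,\log(2+\rho).
\]
The positive constants $c,C,h_0$ and their indexed versions depend only on $n$ and $L$. Limits refer to $\sigma\to0$ with $n,L,D,h$ fixed. Limits and the phrase ``for small $\sigma$'' are always uniform in the system, in the record, and in $\tau$ over the stated range.

\paragraph{The Marks algorithm.}
Our procedure, \textbf{Marks} (MARKov-inequality Statistic), has three steps. It first cuts the data into blocks of length proportional to $\ell$ and corrects their empirical characteristic function for measurement noise on a finite frequency grid. It then estimates the quadratic form
\[
p\longmapsto\int\big(|p|^2-\eps^2|\nabla p|^2\big)\,d\mu,
\]
where $p$ is a trigonometric polynomial and $\mu$ is the distribution of the blocks of true states. Finally it returns the largest scale $\eps$, denoted $\hat\sigma$, at which this form is safely positive definite. The Appendix gives the pseudocode.

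\section*{Results}

\subsection*{The length of a conclusive record}

\begin{theorem}\label{main}
There are $h_0,c,C$, depending only on $n$ and $L$, with the following property. Let $D\ge2n$ and $h\ge h_0$. For small $\sigma$ and all $\sigma/L\le\tau\le1$,
\[
c\,\Phi\ \le\ \log N^*\ \le\ C\,\Phi.
\]
\end{theorem}

For fixed $\tau,D,h$, the weakest noise that $N$ samples can certify therefore has amplitude $\exp(-\Theta(\sqrt{\log N}))$. This is smaller than every negative power of $\log N$ and larger than every negative power of $N$. The two measures of deterministic complexity also enter differently: the record length is exponential in the dimension and doubly exponential in the entropy.

Each half of the theorem follows from a stronger statement.

\subsection*{Measuring the noise without learning the drift}

\begin{theorem}\label{upper}
Under the conditions of Theorem~\ref{main}, Marks uses at most $e^{C\Phi}$ samples. With probability tending to one:
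\begin{enumerate}
\item[(a)] for an admissible system of any amplitude $\sigma'\in[\sigma,L\tau]$,
\[
\sigma'\ell^{-7}\le\hat\sigma\le\sigma'\ell^{3};
\]
\item[(b)] for a record in $\mathcal D(D,h)$, one has $\hat\sigma\le\sigma^2$.
\end{enumerate}
\end{theorem}

Here $\sigma$ is only a floor chosen by the user, and $F$, $G$ and $\sigma'$ are unknown. Declaring intrinsic noise when $\hat\sigma>\sigma^2$ proves the upper bound in Theorem~\ref{main}.

\subsection*{Hidden chaos as an impostor}

Let $\mathcal C\subset[0,1/2]$ be the set of numbers whose ternary digits are all $0$ or $1$. The map $u\mapsto3u\bmod1$ preserves $\mathcal C$ and is $3$-Lipschitz on it.

\begin{theorem}\label{lower}
Assume the conditions of Theorem~\ref{main} and fix an integer $r\ge1$. There is $d=d(n,L,D,h,r)$ such that the following holds for small $\sigma$. For every admissible $(F,G,x_0)$ there are a length $N\ge e^{c\Phi}$, a smooth map $\xi:\R^d\to\R^n$ with $\|\xi\|_{C^r}\le\sqrt\sigma$, and a finitely supported law for $u_0\in\mathcal C^d$, such that the deterministic system
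\begin{equation}\label{skew}
x_{k+1}=F(x_k)+\xi(u_k),\qquad u_{k+1}=3u_k\bmod 1,
\end{equation}
started at $(x_0,u_0)$, has these properties:
\begin{enumerate}
\item[(a)] its record $x_1,\dots,x_N$ belongs to $\mathcal D(D,h)$ for every $u_0$ in the support;
\item[(b)] the law of its measurements $y_1,\dots,y_N$ is within total variation distance $o(1)$ of their law under \eqref{state}--\eqref{output}.
\end{enumerate}
\end{theorem}

A test with both errors at most $1/10$ would force this distance to be at least $4/5$. Shorter records are covered by discarding data, so the lower bound in Theorem~\ref{main} follows. It holds even if $F$ and $G$ are given to the test. In particular, any estimator that reliably recovers the profile $\sigma G$ from such a record also reports that profile when the data come from \eqref{skew}, which has no intrinsic noise.

\begin{corollary}\label{classical}
There are $d_0,\Lambda_0$, depending only on $n,L$, such that for fixed $d\ge d_0$ and $\Lambda\ge\Lambda_0$ the following holds. If the rivals are exactly the systems \eqref{lip}, with arbitrary initial states, then for small $\sigma$ and $\sigma/L\le\tau\le1$ the logarithm of the minimal record length is of order $\ell\log(2+\rho)$. The constants may now depend on $d$ and $\Lambda$.
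\end{corollary}

\proofof{Corollary \ref{classical}}
These rivals lie in some $\mathcal D(D,h)$, so Theorem~\ref{upper} applies. Conversely, use Theorem~\ref{lower} with $D=2n$, $h=h_0$ and $r=1$. The system \eqref{skew} keeps $x$ in $[-1,2]^n$. After rescaling this cube it has the form \eqref{lip}, with dimension and Lipschitz constants depending only on $n,L$.\done

\subsection*{Comparison with the oracle}

An observer who has $\tau=0$ and knows $F$ can compute every realization $\sigma G(x_k)w_k$. This is the counterpart of the oracle in \cite{Trine}. The next result is a precise version, for our problem, of the counting argument of Eckmann and Ruelle \cite{ER}.

\begin{theorem}\label{oracle}
Let $D\ge2n$, $h\ge h_0$ and $0<\gamma<1$. There is $\eta=\eta(n,L,D,h,\gamma)>0$ such that, for small $\sigma$ and $0\le\tau\le\eta\sigma$,
\[
\sigma^{-D+\gamma}\le N^*\le\sigma^{-D-\gamma}.
\]
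The lower bound also holds when the admissible system is known.
\end{theorem}

A small noise ratio thus gives nearly the oracle exponent. For $\rho\ge1/L$, Theorem~\ref{main} says that the oracle's record length must be raised to a power of order $e^{h/n}\log(2+\rho)$. Table~\ref{table} collects the regimes. For ratios between $\eta$ and $1/L$, the length remains polynomial in $1/\sigma$, since a test can always add measurement noise.

\begin{table}[h]
\centering
\caption{Minimal record length as $\sigma\to0$, for $D\ge2n$ and $h\ge h_0$.}\label{table}
\medskip
\begin{tabular}{ll}
\toprule
Measurement noise & $N^*$\\
\midrule
$\tau=o(\sigma)$, including the oracle & $\sigma^{-D+o(1)}$\\[2pt]
$\tau=\rho\sigma$ with fixed $\rho\ge1/L$ & $\sigma^{-\Theta(De^{h/n}\log(2+\rho))}$\\[2pt]
fixed $\tau\in(0,1]$ & $\exp\big(\Theta(De^{h/n}\log^2(1/\sigma))\big)$\\
\bottomrule
\end{tabular}
\end{table}

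\section*{Conclusions}

In the Lipschitz and Gaussian setting studied here, intrinsic noise can be certified at amplitudes far below the logarithmic resolution of deconvolution. The evidence lies in long windows: noise supplies fresh detail at every step, while a deterministic source supplies only a bounded amount. Measurement error makes this evidence expensive, and Theorem~\ref{main} gives the order of the cost for the best possible method.

Some knowledge of $\tau$ is necessary. If $F$ is constant and $G=I$, the data are just a constant signal measured with variance $\sigma^2+\tau^2$.

The results are asymptotic, and the constants in Marks are not tuned for practice. Marks measures the overall amplitude of the noise, not the shape of its profile. The impostor uses specially chosen initial states, and its number of hidden variables may exceed the covering dimension $D$ of its output. We leave open the leading constant, and whether the lower bound persists for Lebesgue-typical initial states or for rivals with no hidden variables.

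\section*{Appendix}

\subsection*{Marks algorithm}

\noindent\textbf{Input:} the measurements, the error size $\tau$, the floor $\sigma$, and the bounds $L,D,h$. Set
\begin{gather*}
t=\lceil e^{1+h/n}\rceil,\qquad m=\lceil4D\ell/n\rceil,\qquad M=nm,\\
\omega=\frac1{\tau\sqrt t},\qquad \Omega=\omega\,\{0,\dots,t-1\}^M,\\
\theta=(2+\rho)^{-(22+7\log_2L)\,tM},\qquad P=\lceil\theta^{-3}\rceil.
\end{gather*}

\noindent\textbf{Step 1.} Cut the first $N=mP$ measurements into consecutive blocks $Y_1,\dots,Y_P\in\R^M$. For $\lambda,\lambda'\in\Omega$, compute
\[
\widehat\Gamma_{\lambda\lambda'}=e^{\tau^2|\lambda-\lambda'|^2/2}\,\frac1P\sum_{b=1}^Pe^{\ii(\lambda'-\lambda)\cdot Y_b}.
\]

\noindent\textbf{Step 2.} Form the Hermitian matrices
$\widehat W(\eps)_{\lambda\lambda'}=(1-\eps^2\,\lambda\cdot\lambda')\,\widehat\Gamma_{\lambda\lambda'}$.

\medskip
\noindent\textbf{Step 3.} Return
$\hat\sigma=\sup\{\eps\in[0,1]:\widehat W(\eps)\succ\theta I\}$, with $\sup\emptyset=0$.

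\medskip
These choices give, for small $\sigma$,
\begin{equation}\label{sizes}
\log N\le C\Phi=O(\ell^2),\qquad \log(1/\theta)=O(\ell^2),\qquad t^M\ge\sigma^{-4D}e^{hm}.
\end{equation}

\subsection*{Mathematical Derivation of the Marks Algorithm}

We repeatedly use the Chernoff bound
\begin{equation}\label{chi}
\Pr(\chi^2_k>u)\le2^{k/2}e^{-u/4},
\end{equation}
and we take $h_0\ge n\log(2L\sqrt n+5)$.

\begin{lemma}\label{pseudo}
Let $F$ be an admissible drift and $0<\eps\le1$. If $|x_{k+1}-F(x_k)|\le\eps$ for $0\le k<N$, then the windows of length $j$ can be covered by $\eps^{-n}e^{h_0j}$ cubes of side $\eps$.
\end{lemma}

\proofof{Lemma \ref{pseudo}}
Use a grid of side $\eps$. The states $x_1,\dots,x_N$ lie in $[-1,2]^n$, which meets at most $(5/\eps)^n$ cells. Given the cell of $x_k$, the next state is within $(L\sqrt n+1)\eps$ of the image of its centre. This leaves at most $(2L\sqrt n+4)^n$ cells.\done

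Let $\mathcal P$ be the space of functions $p(z)=\sum_{\lambda\in\Omega}p_\lambda e^{\ii\lambda\cdot z}$ on $\R^M$. It has dimension $t^M$. Write $\|p\|^2=\sum|p_\lambda|^2$. For a probability measure $\mu$, define
\[
(\Gamma_\mu)_{\lambda\lambda'}=\int e^{\ii(\lambda'-\lambda)\cdot z}\,d\mu(z),\qquad
W_\mu(\eps)_{\lambda\lambda'}=(1-\eps^2\lambda\cdot\lambda')(\Gamma_\mu)_{\lambda\lambda'}.
\]
Then $W_\mu(\eps)$ is the matrix of the form $\int(|p|^2-\eps^2|\nabla p|^2)\,d\mu$.

\subsubsection*{Stage 1: Few windows violate the Markov inequality}

\begin{lemma}\label{few}
Suppose $\mu$ is carried by fewer than $t^M/2$ cubes of side $\delta$. If $\eps\ge3\delta\sqrt M$, then $W_\mu(\eps)$ is not positive definite.
\end{lemma}

\proofof{Lemma \ref{few}}
Suppose it is. Then the $L^2(\mu)$ norm, written $\|\cdot\|_\mu$, is a Hilbert norm on $\mathcal P$. In this norm the operator $v\cdot\nabla$ on $\mathcal P$ is bounded by $|v|/\eps$. Translation by $v$ is $S_v=\exp(v\cdot\nabla)$. Hence, for $|v|\le\delta\sqrt M$,
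\begin{equation}\label{shift}
\|p-S_vp\|_\mu\le(e^{1/3}-1)\|p\|_\mu\le\tfrac12\|p\|_\mu.
\end{equation}
For a subspace $\mathcal V\subset\mathcal P$, put
\[
\mathcal K_{\mathcal V}(z)=\sup\{|p(z)|^2:p\in\mathcal V,\ \|p\|_\mu\le1\}.
\]
This is the sum of the squared moduli of an orthonormal basis of $\mathcal V$, so $\int\mathcal K_{\mathcal V}\,d\mu=\dim\mathcal V$.

Let $\mathcal V$ consist of the polynomials that vanish at the centres of all the cubes. Then $\dim\mathcal V>t^M/2$. If $z$ lies in the cube with centre $z+v$ and $p\in\mathcal V$, then $p(z)=(p-S_vp)(z)$. By \eqref{shift}, $\mathcal K_{\mathcal V}(z)\le\mathcal K_{\mathcal P}(z)/4$. Integration gives $\dim\mathcal V\le t^M/4$, a contradiction.\done

\subsubsection*{Stage 2: Intrinsic noise enforces it}

Fix an admissible system of amplitude $\sigma'\in[\sigma,L\tau]$. Let $\mu_x$ be the law of the next $m$ states given the current state $x$.

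\begin{lemma}\label{noise}
For small $\sigma$ and every $x\in\R^n$, one has $W_{\mu_x}(\sigma'\ell^{-7})\succeq2\theta I$.
\end{lemma}

\proofof{Lemma \ref{noise}}
Put $z_0=x$ and $w_k(z)=G(z_{k-1})^{-1}(z_k-F(z_{k-1}))/\sigma'$. The density of $\mu_x$ at $z=(z_1,\dots,z_m)$ is
\begin{equation}\label{density}
\prod_{k=1}^m\frac{\exp(-|w_k(z)|^2/2)}{(2\pi\sigma'^2)^{n/2}\,|\det G(z_{k-1})|}.
\end{equation}

\emph{A lower bound for $\int|p|^2d\mu_x$.} Let $\bar z_k=F^k(x)$ be the noiseless orbit and let $v=\sigma'/(2L^2)$. Since
\[
|w_k(z)|\le(L/\sigma')\big(|z_k-\bar z_k|+L|z_{k-1}-\bar z_{k-1}|\big),
\]
we have $\sum_k|w_k(z)|^2\le|z-\bar z|^2/v^2$. Therefore, as measures,
\begin{equation}\label{minor}
\mu_x\ge(2L^3)^{-M}\,\mathcal N(\bar z,v^2I).
\end{equation}

Consider first one real variable, so that $p$ is a polynomial of degree less than $t$ in $\zeta=e^{\ii\omega z}$. Put $\beta=v/\tau$, which lies in $[1/(2L^2\rho),1]$. For $u\in[0,1]$ take the nodes $z^{(j)}=\bar z+v(j+u)/\sqrt t$, $0\le j<t$. Their images satisfy $|\zeta_j-\zeta_k|\ge\beta|j-k|/(2t)$. Using $(t-1)!\ge(t/e)^{t-1}$,
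\[
\prod_{k\ne j}|\zeta_j-\zeta_k|\ge\Big(\frac\beta{2t}\Big)^{t-1}j!\,(t-1-j)!\ge\Big(\frac\beta{4e}\Big)^{t-1}.
\]
The coefficients of $\prod_{k\ne j}(\zeta-\zeta_k)$ have absolute sum at most $2^{t-1}$. Lagrange interpolation thus gives
\[
\|p\|^2\le t\,(8e/\beta)^{2t}\sum_j|p(z^{(j)})|^2.
\]
Average over $u$. The standard Gaussian density is at least $e^{-t/2}/\sqrt{2\pi}$ on $[0,\sqrt t]$, and $t^{3/2}\sqrt{2\pi}\,e^{t/2}\le e^{3t}$. We obtain
\[
\int|p|^2\,d\mathcal N(\bar z,v^2)\ge(\beta/100)^{2t}\|p\|^2.
\]
In $M$ variables the Gram matrix of a product measure is a Kronecker product, so its smallest eigenvalue is the product of the one-dimensional ones. With \eqref{minor} and the definition of $\theta$,
\begin{equation}\label{gram}
\int|p|^2d\mu_x\ge(2L^3)^{-M}(200L^2\rho)^{-2tM}\|p\|^2\ge8\theta\|p\|^2.
\end{equation}

\emph{An upper bound for the gradient.} In one variable, on any interval $I$ of length $\delta\le1/\omega$,
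\begin{equation}\label{markov}
\int_I|p'|^2\le\kappa_t\,\delta^{-2}\int_I|p|^2,
\end{equation}
where $\kappa_t$ depends only on $t$. Indeed, after rescaling $I$ to $[0,1]$, the space is spanned by $((e^{\ii su}-1)/(\ii s))^j$, $0\le j<t$, with $s=\omega\delta$. These functions of $u$ extend continuously in $C^1$ to $u^j$ at $s=0$. They are linearly independent for every $s\in[0,1]$, so compactness gives \eqref{markov}.

Partition $\R^M$ into cubes of side $\delta=\sigma'\ell^{-6}$. Note that $\omega\delta\le L\ell^{-6}\le1$. Call a cube good if it contains a point with $\max_k|w_k(z)|\le\ell^2$. On a good cube each $w_k$ varies by at most $C(\delta/\sigma'+\delta\ell^2)\le C\ell^{-4}$. The logarithm of \eqref{density} then varies by at most $Cm\ell^{-2}=o(1)$, so the density varies by a factor at most two. Applying \eqref{markov} in each coordinate, with $\eps=\delta/\ell$, gives
\[
\eps^2\int_{\rm good}|\nabla p|^2d\mu_x\le2M\kappa_t\ell^{-2}\int|p|^2d\mu_x\le\tfrac12\int|p|^2d\mu_x.
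\]
By \eqref{chi}, the other cubes have mass at most $m2^{n/2}e^{-\ell^4/4}$. Everywhere,
\[
|\nabla p|^2\le t^M(Mt/\tau^2)\|p\|^2\le e^{O(\ell)}\|p\|^2.
\]
By \eqref{sizes}, those cubes contribute at most $\theta\|p\|^2$. Together with \eqref{gram}, the form is at least $(4\theta-\theta)\|p\|^2$.\done

\subsubsection*{Stage 3: Sampling error}

\proofof{Theorem \ref{upper}}
Let $\mu^{\rm emp}$ be the empirical distribution of the $P$ blocks of true states. In the stochastic case, also let $\bar\mu=P^{-1}\sum_b\mu_{x_{(b-1)m}}$.

Each entry of $\widehat\Gamma$ is an average of $P$ terms of squared modulus at most $e^{tM}$. Given all the states, these terms are independent and their average has mean $\Gamma_{\mu^{\rm emp}}$. Given instead everything that precedes block $b$, its term has mean $\Gamma_{\mu_{x_{(b-1)m}}}$. Martingale differences are orthogonal. So for both $\mu=\mu^{\rm emp}$ and $\mu=\bar\mu$, the Frobenius norm satisfies
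\[
\E\|\widehat\Gamma-\Gamma_\mu\|_F^2\le t^{2M}e^{tM}/P.
\]
For $\eps\le1$ we have $|1-\eps^2\lambda\cdot\lambda'|^2\le(1+Mt/\tau^2)^2\le\sigma^{-5}\le e^M$. Hence, for each of the two measures,
\begin{equation}\label{conc}
\Pr\Big(\sup_{0\le\eps\le1}|\widehat W(\eps)-W_\mu(\eps)|\ge\theta\Big)\le\frac{e^{4tM}}{P\theta^2}\le e^{4tM}\theta\longrightarrow0.
\end{equation}
We work outside these events. In particular, $\widehat W(\eps)\succ\theta I$ implies $W_{\mu^{\rm emp}}(\eps)\succ0$.

For a record in $\mathcal D(D,h)$, the measure $\mu^{\rm emp}$ is carried by at most $\sigma^{-3D}e^{hm}<t^M/2$ cubes of side $\sigma^3$. Lemma~\ref{few} gives $\hat\sigma\le3\sigma^3\sqrt M\le\sigma^2$, proving (b).

For a stochastic system, averaging Lemma~\ref{noise} gives $W_{\bar\mu}(\sigma'\ell^{-7})\succeq2\theta I$. Thus $\hat\sigma\ge\sigma'\ell^{-7}$. For the other inequality put $\delta=\sigma'\ell^2$. We may assume $\delta\le1$, since $\hat\sigma\le1$. By \eqref{chi} and \eqref{sizes}, with probability tending to one all $N$ noise realizations have norm at most $\delta$. Lemma~\ref{pseudo} then covers the blocks by at most $\sigma^{-n}e^{hm}<t^M/2$ cubes of side $\delta$. Lemma~\ref{few} gives $\hat\sigma\le3\delta\sqrt M\le\sigma'\ell^3$.\done

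\subsection*{Construction of the impostor}

This section proves Theorem~\ref{lower}. Fix an admissible system. We choose new values of $t$ and $m$: the integer $t\ge1$ is independent of $\sigma$, and $m$ is a power of two of order $\ell$. Both are specified in Stage 4, and no constant denoted by $c$ or $C$ depends on them. Set
\[
M=nm,\qquad K=tM,\qquad a^2=c_1t\sigma^2\log(2+\rho),\qquad N=m\lceil(2+\rho)^{K/4}\rceil,
\]
where $c_1$ is so small that
\begin{equation}\label{cone}
\frac{e\,c_1\log(2+\rho)}{4\rho^2}\le\frac1{2+\rho}\qquad\text{for all }\rho\ge1/L.
\end{equation}
For small $\sigma$ we have $c\sigma\le a\le\sigma\ell$ and $\log N\le K\log(2+\rho)=O(\ell^2)$.

\subsubsection*{Stage 1: Routing each transition through a lattice}

Let $\varphi_S$ be the density of $\mathcal N(0,S)$. Put
\[
v=\frac{\sigma}{2L},\qquad \Delta=\sigma\ell^{-2},\qquad
\Sigma(x)=\sigma^2G(x)G(x)^\top-v^2I\succeq3v^2I.
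\]
Define a modified chain as follows. Given $x_k$, draw $s_k\in\Delta\Z^n$ with probability proportional to $\varphi_{\Sigma(x_k)}(s_k-F(x_k))$, restricted to $|s_k-F(x_k)|\le\sigma\ell^2$. Then draw $x_{k+1}$ from $\mathcal N(s_k,v^2I)$.

Poisson summation gives, uniformly in $z$ and in $S\succeq\frac34v^2I$,
\begin{equation}\label{poisson}
\Delta^n\sum_{s\in\Delta\Z^n}\varphi_S(s-z)=1+O(e^{-c\ell^4}).
\end{equation}
Moreover,
\[
\varphi_\Sigma(s-F)\,\varphi_{v^2I}(x'-s)=\varphi_{\Sigma+v^2I}(x'-F)\,\varphi_S(s-z),
\]
where $S=(\Sigma^{-1}+v^{-2}I)^{-1}\succeq\frac34v^2I$ and $z$ does not depend on $s$. Without the restriction on $s_k$, the modified transition density is therefore the true one times $1+O(e^{-c\ell^4})$. On the excluded region, $\varphi_\Sigma\le2^{n/2}e^{-\ell^4/(4L^2)}\varphi_{2\Sigma}$. By \eqref{poisson}, the restriction removes mass $O(e^{-c\ell^4})$.

Over $N$ steps, the two state sequences thus differ in total variation by $O(Ne^{-c\ell^4})=o(1)$.

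\subsubsection*{Stage 2: A hierarchy of cubature formulas}

We use Tchakaloff's theorem in the following form \cite{BT}. \emph{If a probability measure is concentrated on a bounded Borel set $E\subset\R^k$, then some probability measure with at most $\binom{k+K}{k}$ atoms, all in $E$, has the same moments of total degree at most $K$.}

Partition $\R^n$ into grid cells of side $a$, and let $B_k$ be the cell containing $x_k$. The \emph{label} of the time interval $(k,k+j]$ is
\[
\alpha=(s_k,\ B_{k+1},\dots,B_{k+j},\ s_{k+j}).
\]
We consider only labels that have positive probability when the modified chain starts from their first entry. Let $\mu_\alpha$ be the conditional law of $(x_{k+1},\dots,x_{k+j})$ given the label. It does not depend on $k$.

The sequence $s_0,x_1,s_1,x_2,\dots$ is Markov. Splitting an interval into halves and conditioning on the middle lattice point therefore gives
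\begin{equation}\label{split}
\mu_\alpha=\sum_s\Pr(s\mid\alpha)\,\mu_{\alpha'(s)}\otimes\mu_{\alpha''(s)},
\end{equation}
where $\alpha'(s)$ and $\alpha''(s)$ are the labels of the halves.

We define finitely supported measures $\nu_\alpha$ for $j=1,2,4,\dots,m$. For $j=1$, apply Tchakaloff's theorem to $\mu_\alpha$, with $E$ its cell. For larger $j$, replace each $\mu$ on the right of \eqref{split} by the corresponding $\nu$. Moments of degree at most $K$ are unchanged, because each monomial factors over the halves. Apply Tchakaloff's theorem to this mixture, with $E$ its set of atoms. By induction:
\begin{itemize}
\item $\nu_\alpha$ and $\mu_\alpha$ lie in the same product of cells and have the same moments through degree $K$;
\item $\nu_\alpha$ has at most $\binom{nj+K}{nj}$ atoms;
\item for $j\ge2$, every atom of $\nu_\alpha$ is a concatenation of atoms of $\nu_{\alpha'(s)}$ and $\nu_{\alpha''(s)}$, for some $s$ of positive conditional probability.
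\end{itemize}

Now run the modified chain and keep only the labels of its $N/m$ consecutive blocks. Given these labels, the blocks are independent with laws $\mu_\alpha$. Replace them by independent draws from the $\nu_\alpha$. Call the resulting record $\tilde x_1,\dots,\tilde x_N$, and put $\tilde x_0=x_0$.

\subsubsection*{Stage 3: The replacement is invisible}

Fix a block label and move the origin to the centre of its cube. Both measures are then carried by $\{|z|^2\le Ma^2/4\}$. Let $\pi=\mu_\alpha-\nu_\alpha$ and $f=\pi*\varphi_{\tau^2I}$. The Cauchy--Schwarz inequality and moment matching give
\begin{align*}
\|f\|_{L^1}^2\le\int\frac{f^2}{\varphi_{\tau^2I}}
&=\iint e^{z\cdot z'/\tau^2}\,d\pi(z)\,d\pi(z')
\le4\sum_{k>K}\frac1{k!}\Big(\frac{Ma^2}{4\tau^2}\Big)^k\\
&\le4\sum_{k>K}\Big(\frac{e\,a^2}{4t\tau^2}\Big)^k
\le4(2+\rho)^{-K}.
\end{align*}
The last step uses \eqref{cone}. Summing over blocks and averaging over labels, the replacement changes the law of the measurements by at most $(N/m)(2+\rho)^{-K/2}=o(1)$ in total variation.

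\subsubsection*{Stage 4: Counting windows}

Write $[z]$ for the centre of the cell containing $z$, and define
\[
J_k=\big([x_{k+1}]-[F([x_k])]\big)/a\in\Z^n.
\]
These jumps depend only on the cells, and $B_k$ and $J_k$ determine $B_{k+1}$. For the true chain, $|J_k|^2\le C(1+\sigma^2|w_k|^2/a^2)$. By \eqref{chi} and a union bound, with probability at least $1-1/N$ every interval $I\subset\{0,\dots,N-1\}$ satisfies
\[
\sum_{k\in I}|w_k|^2\le2n|I|+12\log N.
\]
We also have $\sigma^2/a^2\le C$ and $(\sigma^2/a^2)\log N\le nm/c_1$. Hence
\begin{equation}\label{good}
\sum_{k\in I}|J_k|^2\le C_2(|I|+m)\qquad\text{for all intervals }I
\end{equation}
with probability $1-o(1)$. By Stage 1 this also holds for the modified chain, and $\tilde x$ has the same cells. Condition on \eqref{good}, which changes its law by $o(1)$. Call the records that remain \emph{retained}. They satisfy
\begin{equation}\label{resid}
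|\tilde x_{k+1}-F(\tilde x_k)|\le a(|J_k|+C)\le Ca\sqrt m\le\sigma^{2/3}.
\end{equation}

We count the distinct windows of length $j$ in all retained records together. A window on $(k,k+j]$ is determined by three kinds of data.

\emph{The cells.} By \eqref{resid}, $B_k$ meets $[-1,2]^n$, so there are at most $C\sigma^{-n}$ choices for it. Since $\sum_{i\in\Z}e^{-i^2}<2$, at most $2^{nj}e^{U}$ vectors of $\Z^{nj}$ have squared norm at most $U$. By \eqref{good}, there are at most $2^{nj}e^{C_2(j+m)}$ choices for $B_{k+1},\dots,B_{k+j}$.

\emph{The labels.} The residue of $k$ modulo $m$ determines the partition of the window into maximal dyadic intervals of length at most $m$. There are at most two pieces of each length below $m$, and at most $j/m$ pieces of length $m$. Unfold the recursion of Stage 2 for each block. This attaches to every time $i$ a lattice point within $\sigma\ell^2$ of $F(B_i)$, in such a way that on each dyadic piece the record is an atom of the corresponding $\nu_\alpha$. Given $B_i$, there are at most $\ell^{5n}$ such lattice points. Only the endpoints of the pieces are needed. For small $\sigma$, the residue and the labels therefore allow at most
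\[
m\,\ell^{\,5n(2\log_2m+j/m+1)}\le e^{j+m}
\]
choices.

\emph{The atoms.} A piece of length $i\le m$ allows at most $\binom{ni+K}{ni}\le(2etm/i)^{ni}$ atoms. The logarithm of the product over all pieces is at most
\[
nj\log(2et)+2nm\sum_{g\ge1}2^{-g}g\log2=nj\log(2et)+4nm\log2.
\]

Altogether there are at most $\sigma^{-n}t^{nj}e^{C_3(j+m)}$ windows. Enlarge $h_0$ so that $h_0\ge C_3$. Choose
\[
t=\lfloor e^{(h-C_3)/n}\rfloor,\qquad m=\text{the largest power of two not exceeding }\frac{D\ell}{6C_3}.
\]
Then $\log N\ge\frac14tnm\log(2+\rho)\ge c\Phi$. Since $n\le D/2$, the number of windows is at most
\begin{equation}\label{count}
\sigma^{-2D/3}e^{hj}.
\end{equation}
This proves \eqref{cover} for $\eps\le\sigma^{2/3}$. For larger $\eps$, use \eqref{resid} and Lemma~\ref{pseudo}. Thus every retained record lies in $\mathcal D(D,h)$. Taking $j=N$ shows that there are finitely many of them.

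\subsubsection*{Stage 5: A smooth generator}

Put $\xi_k=\tilde x_{k+1}-F(\tilde x_k)$ for $0\le k<N$, and group these vectors into consecutive words of length $m$. Each word is determined by a window of length $m$ or $m+1$. By \eqref{count}, at most $2^{qm}$ words occur among all retained records, for an integer $q$ independent of $\sigma$.

Fix an injective code that assigns to each word $m$ letters in $\{0,1\}^q$. Add a bit that marks the first letter of each word. A retained record becomes a sequence $A_0,\dots,A_{N-1}\in\{0,1\}^{q+1}$. Set $A_k=0$ for other $k$. A single decoding rule, valid for all records, recovers $\xi_k$ from $A_{k-m},\dots,A_{k+m-1}$.

For an integer $Q$ to be chosen, put $m'=\lceil2m/Q\rceil$ and $d=Q(q+1)$. Define $u_k\in\mathcal C^d$ by
\[
u_k^{(i)}=\sum_{g\ge0}3^{-g-1}A_{k-m+im'+g},\qquad i=0,\dots,Q-1.
\]
Then $u_{k+1}=3u_k\bmod1$, and the first $m'$ digits of the coordinates of $u_k$ determine $\xi_k$. Two such points that require different values of $\xi$ are at least $3^{-m'}/2$ apart in the maximum norm.

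Define a function equal to $\xi_k$ on the maximum-norm ball of radius $3^{-m'}/5$ about $u_k$, for all retained records and $0\le k<N$, and equal to zero elsewhere. The separation makes this consistent. Convolve it with a smooth probability density rescaled to a ball of the same radius. The result $\xi$ satisfies $\xi(u_k)=\xi_k$. By \eqref{resid},
\[
\|\xi\|_{C^r}=O(\sigma^{2/3}3^{rm'}).
\]
Choose $Q$, independently of $\sigma$, so that $3^{rm'}=O(\sigma^{-1/12})$. Then $\|\xi\|_{C^r}\le\sqrt\sigma$ for small $\sigma$.

Every retained record is now an orbit of \eqref{skew}. Give $u_0$ the law induced by the retained records. Stage 4 proves (a), and the three total variation bounds in Stages 1, 3 and 4 prove (b). This completes the proof of Theorem~\ref{lower}.\done

\subsection*{The oracle regime}

\proofof{Theorem \ref{oracle}}
For the lower bound, run any admissible system for $N=\lceil\sigma^{-D+\gamma}\rceil$ steps. By \eqref{chi}, with probability tending to one all noise realizations have norm at most $\sigma\ell$. Lemma~\ref{pseudo} then gives \eqref{cover} for $\eps\ge\sigma\ell$. For smaller $\eps$, there are at most $N\le(\sigma\ell)^{-D}\le\eps^{-D}$ windows. The random record itself therefore lies in $\mathcal D(D,h)$ with probability tending to one. Its measurement law is within $o(1)$ of a mixture of rival laws, so no test succeeds.

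For the upper bound, put
\[
\eps=\eta\sigma,\qquad m=\lceil\gamma\ell/(2h)\rceil,\qquad M=nm,\qquad P=\lfloor\eps^{-D}e^{hm}\rfloor+1.
\]
Use $P$ consecutive blocks of length $m$. For fixed $\eta$ and small $\sigma$, we have $mP\le\sigma^{-D-\gamma}$. Declare the record deterministic if two measured blocks are within distance $3\eps\sqrt M$.

For a record in $\mathcal D(D,h)$, two blocks of true states share a cube of side $\eps$. Fix such a pair. Since $\tau\le\eps$ and $M\to\infty$, their measurement errors differ by at most $2\eps\sqrt M$ with probability tending to one. The test is then correct.

For a stochastic system, \eqref{density} bounds the conditional density of each measured block, given the past, by $(L/(\sigma\sqrt{2\pi}))^M$. A ball of radius $3\eps\sqrt M$ has volume at most $(3\eps\sqrt{2\pi e})^M$. The probability of any close pair is thus at most $P^2(5L\eta)^M$. Choose $\eta$ so that $(5L\eta)^{n\gamma/(2h)}\le e^{-2D-3}$. This probability is then at most $\sigma^{-2D-2}\sigma^{2D+3}=\sigma$.\done

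\begin{thebibliography}{99}

\bibitem{Elowitz} M.~B. Elowitz, A.~J. Levine, E.~D. Siggia and P.~S. Swain. Stochastic gene expression in a single cell. \emph{Science} 297 (2002), 1183--1186.

\bibitem{May} R.~M. May. Simple mathematical models with very complicated dynamics. \emph{Nature} 261 (1976), 459--467.

\bibitem{Trine} G.~Pillonetto, A.~Giaretta and M.~Bisiacco. Learning stochasticity: a nonparametric framework for intrinsic noise estimation. arXiv:2511.13701, 2025.

\bibitem{GP} P.~Grassberger and I.~Procaccia. Estimation of the Kolmogorov entropy from a chaotic signal. \emph{Phys. Rev. A} 28 (1983), 2591--2593.

\bibitem{SM} G.~Sugihara and R.~M. May. Nonlinear forecasting as a way of distinguishing chaos from measurement error in time series. \emph{Nature} 344 (1990), 734--741.

\bibitem{KG} D.~T. Kaplan and L.~Glass. Direct test for determinism in a time series. \emph{Phys. Rev. Lett.} 68 (1992), 427--430.

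\bibitem{TK} S.~Tanweer and F.~A. Khasawneh. Detecting stochasticity in discrete signals via nonparametric excursion theorem. arXiv:2601.06009, 2026.

\bibitem{CCP} J.~Choi, A.~L. Chanu and J.-M. Park. Learning a quantitative criterion for distinguishing chaos from noise. arXiv:2608.07109, 2026.

\bibitem{ER} J.-P. Eckmann and D.~Ruelle. Fundamental limitations for estimating dimensions and Lyapunov exponents in dynamical systems. \emph{Physica D} 56 (1992), 185--187.

\bibitem{OW} D.~S. Ornstein and B.~Weiss. Statistical properties of chaotic systems. \emph{Bull. Amer. Math. Soc.} 24 (1991), 11--116.

\bibitem{GW} P.~Gaspard and X.-J. Wang. Noise, chaos, and $(\eps,\tau)$-entropy per unit time. \emph{Phys. Rep.} 235 (1993), 291--343.

\bibitem{Cencini} M.~Cencini, M.~Falcioni, E.~Olbrich, H.~Kantz and A.~Vulpiani. Chaos or noise: difficulties of a distinction. \emph{Phys. Rev. E} 62 (2000), 427--437.

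\bibitem{Lalley} S.~P. Lalley. Beneath the noise, chaos. \emph{Ann. Statist.} 27 (1999), 461--479.

\bibitem{Fan} J.~Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19 (1991), 1257--1272.

\bibitem{FT} J.~Fan and Y.~K. Truong. Nonparametric regression with errors in variables. \emph{Ann. Statist.} 21 (1993), 1900--1925.

\bibitem{Matias} C.~Matias. Semiparametric deconvolution with unknown noise variance. \emph{ESAIM Probab. Stat.} 6 (2002), 271--292.

\bibitem{Stroud} A.~H. Stroud. \emph{Approximate Calculation of Multiple Integrals}. Prentice-Hall, 1971.

\bibitem{LPP} J.~B. Lasserre, E.~Pauwels and M.~Putinar. \emph{The Christoffel--Darboux Kernel for Data Analysis}. Cambridge University Press, 2022.

\bibitem{LNS} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113 (1999), 221--253.

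\bibitem{WY} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48 (2020), 1981--2007.

\bibitem{BT} C.~Bayer and J.~Teichmann. The proof of Tchakaloff's theorem. \emph{Proc. Amer. Math. Soc.} 134 (2006), 3035--3040.

\bibitem{LL} C.~Litterer and T.~Lyons. High order recombination and an application to cubature on Wiener space. \emph{Ann. Appl. Probab.} 22 (2012), 1301--1327.

\bibitem{MR} D.~Micciancio and O.~Regev. Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM J. Comput.} 37 (2007), 267--302.

\end{thebibliography}
\end{document}
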